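# The Memory Requirement of Higher-Order Memory-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A CMAC-type system of order $r$ maps an input to $r$ addresses in a memory of size $s$ and adds their contents. We ask how well such systems can approximate functions of Hölder smoothness $\alpha$ in $k$ variables when the address map is arbitrary and possibly random, but independent of the target function. Our main result is that for $1<\alpha\le2$ the best possible error is

$$\Theta\left(s^{-\alpha_r/k}\right),\qquad \alpha_r=\alpha\left(1-\left(1-\frac1\alpha\right)^r\right),$$

with constants independent of both $s$ and $r$. The lower bound holds for every $\alpha>1$. For every such $\alpha$, we show that order $\Theta(\log\log s)$ is necessary and sufficient to reach the rate $s^{-\alpha/k}$ of the best linear approximation spaces. For order two we determine the exponent for all $\alpha>1$. These bounds also establish the optimality, in this model, of the bipartite and multipartite tables of computer arithmetic. When $\alpha<k$, systems of optimal size and order can be learned in polynomial time from $O(\epsilon^{-k/\alpha}\log\frac1\delta)$ examples.

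**Keywords:** Memory-based learning, CMAC, receptive fields, hashing, table look-up, lower bounds, cell sampling, linear programming.

## 1 MOTIVATION

In this paper, we determine how much memory a learning system saves by reading several locations instead of one. In the CMAC of Albus [1], an encoder assigns $r$ addresses to each input, usually by means of overlapping regions and a hash function. The output is the sum of the $r$ stored values. The overlap is meant to provide interpolation although the decoder only adds.

Lin and Vitter [12] asked what memory size, sample size, and training time such systems require. They gave upper bounds for order one, where error $\epsilon$ under the uniform distribution takes about $\epsilon^{-k}$ locations. For higher orders they proved uniform convergence of Voronoi encoders and proposed multi-resolution systems in the manner of Moody [13], but gave no memory bound. In the other direction, a system with a fixed encoder spans a linear space of dimension at most $s$. The theory of widths (Pinkus [16]) therefore gives $s=\Omega(\epsilon^{-k/\alpha})$ for smoothness $\alpha$, whatever the order. This leaves three questions:

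1. Where between $\epsilon^{-k}$ and $\epsilon^{-k/\alpha}$ is the memory requirement at order $r$? Can unusual regions or a well-chosen hash function lower it?
2. What order is needed to reach $\epsilon^{-k/\alpha}$?
3. Can the best systems be trained efficiently?

The same systems are used to evaluate functions in hardware without a multiplier. For $n$-bit accuracy in one variable, the bipartite method of Das Sarma and Matula [3] uses two tables with about $2n/3$ address bits each. Muller [14] and de Dinechin and Tisserand [5] developed methods with more tables. We know of no earlier lower bound showing that any of these methods is optimal among all address maps. Sharp rates are known in a different model, where a single partition into convex cells is adapted to the target function (see Davydov, Kozynenko, and Skorokhodov [4]).

Our main result is that for $1<\alpha\le2$ the memory requirement is $\Theta(\epsilon^{-k/\alpha_r})$, uniformly in $r$. For functions with bounded second derivatives, orders $1,2,3,4,\ldots$ require memory

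$$\epsilon^{-k},\quad \epsilon^{-2k/3},\quad \epsilon^{-4k/7},\quad \epsilon^{-8k/15},\quad\ldots$$

The principal contribution is the lower bound. It assumes nothing about the shapes of the regions, the hash function, or the size and precision of the stored numbers.

Section 2 defines the model. Section 3 proves two lemmas about random subsets of the memory, which we use in Section 4 to prove the main lower bound. Section 5 gives matching constructions and summarizes the bounds. Section 6 treats learning from examples, including skewed input distributions. Section 7 says what remains open.

## 2 AN ADDITIVE MEMORY MODEL

Let $X=[0,1)^k$ and $\mathbf N_s=\{1,\ldots,s\}$. Outputs are real numbers, and logarithms are binary. Fix $\alpha>1$ and put

$$\rho=1-1/\alpha,\qquad \alpha_r=\alpha(1-\rho^r).$$

Unless we say otherwise, the positive constants $c,C$ and the constants in asymptotic notation depend only on $k$ and $\alpha$. They never depend on $r$ or $s$.

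A *cube of depth* $u$ is a half-open dyadic subcube of $X$ of side $2^{-u}$. We write $Q_u(x)$ for the one containing $x$.

### 2.1 ADDITIVE SYSTEMS

**Definition 1** An *encoder of size $s$ and order $r$* is a measurable map $\gamma$ from $X$ to the vectors in $\mathbb Z_{\ge0}^s$ whose coordinates sum to at most $r$. Together with memory contents $z\in\mathbb R^s$, it forms an *additive system* with output $g(x)=\langle\gamma(x),z\rangle$.

Coordinate $a$ of $\gamma(x)$ counts how often $x$ activates address $a$, so hash collisions are allowed. The definition includes the CMAC with any hash function, as well as the receptive-field systems and Voronoi systems of order $r$ in [12]. Subtraction of entries can be simulated by doubling the memory.

### 2.2 THE MEMORY PROBLEM FOR SMOOTH FUNCTIONS

**Definition 2** Let $q=\lceil\alpha\rceil-1$. The class $\mathcal F_\alpha$ consists of the functions on $X$ whose partial derivatives of orders $0,\ldots,q$ are bounded by 1, and whose partial derivatives of order $q$ are Hölder continuous with exponent $\alpha-q$ and constant 1.

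**Definition 3** The *optimal error* at size $s$ and order $r$ is

$$\mathcal E_r(s)=\inf_\gamma\ \sup_{f\in\mathcal F_\alpha}\ \mathbf E\left[\min_z\int_X|f(x)-\langle\gamma(x),z\rangle|\,dx\right],$$

where the infimum is over all random encoders of size $s$ and order $r$.

The contents may depend on $f$, but the encoder may not. It may, for example, be computed from the $x$-components of a sample, as in the clustering algorithms of [12]. Some restriction of this kind is necessary, since otherwise the encoder could evaluate $f$ itself.

### 2.3 POLYNOMIAL HIERARCHIES

Our constructions start from the following representation. The polynomials of degree at most $q$ form a space of dimension $D=\binom{k+q}{q}$. For such a polynomial $T$ and a cube $Q=x_Q+[0,h)^k$, let $\|T\|_Q$ be the sum of the absolute values of the coefficients of $y\mapsto T(x_Q+hy)$. Then $|T|\le\|T\|_Q$ on $Q$, and $\|T\|_Q$ does not increase when $Q$ is replaced by a subcube.

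**Definition 4** A *hierarchy of depth* $\ell$ assigns a polynomial $T_Q$ of degree at most $q$ to every cube of depth at most $\ell$. We require $\|T_X\|_X\le K$, and $\|T_Q-T_{Q'}\|_Q\le K2^{-\alpha u}$ whenever $Q$ has depth $u$ and parent $Q'$. The hierarchy *computes* the function $T(x)=T_{Q_\ell(x)}(x)$.

By Taylor's theorem we can fix $K=K(k,\alpha)$ so that, for each $f\in\mathcal F_\alpha$, the Taylor polynomials $T^f_Q$ at the corners $x_Q$ form a hierarchy and satisfy

$$|f-T_Q^f|\le K2^{-\alpha u}\quad\text{on each cube $Q$ of depth $u$}.\tag{1}$$

In any hierarchy, summing along a path gives

$$\|T_Q-T_{Q'}\|_Q\le K2^{-\alpha u}\quad\text{if $Q\subseteq Q'$ and $Q'$ has depth $u$}.\tag{2}$$

## 3 RANDOM SUBSETS OF THE MEMORY

Our lower bound finds a small set of addresses that would have to determine many independent features of $f$. This strategy is known from locally decodable codes (Katz and Trevisan [11]) and, as cell sampling, from data structures (Panigrahy, Talwar, and Wieder [15]). The first lemma is a standard way of saying that few addresses cannot determine many features.

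**Lemma 1** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $n/20$, let $\Delta_1,\ldots,\Delta_n\ge\Delta>0$, and let $\xi$ be uniform in $\{-1,1\}^n$. Then*

$$\mathbf E\left[\min_{v\in V}\sum_i|\xi_i\Delta_i-v_i|\right]\ge\frac{n\Delta}{80}.$$

*Proof:* The sets $\{i:v_i>0\}$, for $v\in V$, form a class of VC dimension at most $\dim V$ (Dudley [6]). By Sauer's lemma [17], there are at most $\sum_{i\le n/20}\binom ni\le2^{0.29n}$ of them. If the minimum is less than $n\Delta/20$, then $\{i:\xi_i=1\}$ differs from one of these sets in fewer than $n/20$ places. This has probability at most $2^{0.58n-n}<3/4$. □

The second lemma says that a random set of addresses is likely to contain a member of any well-spread family. The spread lemma of Alweiss, Lovett, Wu, and Zhang [2], as sharpened by Frankston, Kahn, Narayanan, and Park [8], loses a factor logarithmic in the sizes of the members. Stronger spread conditions are known to avoid this loss (see Spiro [19]). We give a direct proof for the condition that arises here.

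**Lemma 2** *Let $\lambda>1$ and $0<\theta<1$, and put $\sigma_m=1+\lambda+\cdots+\lambda^{m-1}$. There is a constant $K_0=K_0(\lambda,\theta)$ with the following property. Let $(B,\nu)$ be a probability space, let $x\mapsto\pi(x)\subseteq\mathbf N_s$ be measurable, and let $0<\kappa\le1/K_0$. Suppose that*

$$\nu\{x:U\subseteq\pi(x)\}\le\kappa^{\sigma_{|U|}}\quad\text{for all nonempty }U\subseteq\mathbf N_s.$$

*Let $W$ contain each address independently with probability $p=K_0\kappa$. If $B'\subseteq B$ and $\nu(B')\ge\theta$, then with probability at least $9/10$ some $x\in B'$ has $\pi(x)\subseteq W$.*

*Proof:* Call $\nu\{x:a\in\pi(x)\}$ the *weight* of address $a$. For $i\ge1$, let $H_i$ be the set of addresses of weight at least $t_i=(4e/\theta)\kappa^{\sigma_i/i}$, and let $Y_i(x)=|\pi(x)\cap H_i|$. The hypothesis gives

$$\int\binom{Y_i}{i}d\nu\le\binom{|H_i|}{i}\kappa^{\sigma_i}\le\left(\frac\theta4\cdot\frac{|H_i|t_i}{i}\right)^i.$$

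The mean of $Y_i$ is at least $|H_i|t_i$. If $|H_i|t_i\ge i$, Jensen's inequality would make the left side at least $(|H_i|t_i/i)^i$, which is impossible. Hence $|H_i|t_i<i$, and so $\nu\{Y_i\ge i\}\le(\theta/4)^i$.

Let $B''$ consist of the points of $B'$ with $Y_i<i$ for every $i$. Then $\nu(B'')\ge\theta/2$. Fix $x\in B''$ and rank the elements of $\pi(x)$ by decreasing weight, so that the element of rank $i$ has weight less than $t_i$. We bound

$$\Sigma(x)=\sum_{\emptyset\ne U\subseteq\pi(x)}p^{-|U|}\,\nu\{y:U\subseteq\pi(y)\}.$$

Choose $i_0=i_0(\lambda)$ so that $\sigma_i\ge2i^2$ for $i>i_0$. Fewer than $2^{i_0}$ sets $U$ have all their ranks at most $i_0$, and each contributes at most $(\kappa/p)^{|U|}\le1/K_0$. For $i>i_0$, at most $2^{i-1}$ sets have largest rank $i$, and each contributes at most $\kappa^{-i}t_i\le(4e/\theta)\kappa^i$. For $K_0\ge4$ it follows that

$$\Sigma(x)\le(2^{i_0}+8e/\theta)/K_0.$$

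Now let $Z=\int_{B''}p^{-|\pi(x)|}\,\mathbf 1[\pi(x)\subseteq W]\,d\nu(x)$. Then $\mathbf E[Z]\ge\theta/2$ and

$$\mathbf{Var}[Z]=\int_{B''}\int_{B''}\left(p^{-|\pi(x)\cap\pi(y)|}-1\right)d\nu(y)\,d\nu(x)\le\sup_{x\in B''}\Sigma(x).$$

For $K_0$ large enough, Chebyshev's inequality gives $\mathbf{Pr}(Z=0)\le1/10$. □

## 4 LOWER BOUNDS FOR ARBITRARY ENCODERS

### 4.1 SYSTEMS OF ANY ORDER

A small random part of the memory may miss the addresses on which all inputs in some region depend. We therefore group the inputs into blocks that share their popular addresses. The shared addresses cancel when we subtract the outputs at two points of a block, and the remaining addresses are spread enough to be sampled. The difference of the outputs then reveals a derivative of $f$.

Blocks that share more addresses are smaller, so their points are closer together. We compensate by testing them against functions that vary on a coarser scale and can have larger derivatives. The exponent $\alpha_r$ comes from balancing these two effects.

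Similar decompositions into a kernel and petals were used for relaxed locally decodable codes by Gur and Lachish [10] and by Goldberg, Gur, and Saraogi [9]. The additional ingredient here is the choice of a different spatial scale for each kernel size.

**Theorem 1** *For every $\alpha>1$ and all $r,s\ge1$, we have $\mathcal E_r(s)\ge c\,s^{-\alpha_r/k}$.*

*Proof:* By adding unused addresses we may assume that $s=2^{kn}$ for an integer $n$. It suffices to find a distribution on $\mathcal F_\alpha$ under which every fixed encoder $\gamma$ has expected error at least $c2^{-\alpha_rn}$.

*Test functions.* Fix smooth functions $\phi_1,\ldots,\phi_k$ supported in $(-1,1)^k$, with $\phi_i(y)=y_i$ on $[-\frac12,\frac12]^k$. Give each cube one of $2^k$ *colors*, according to the parities of its position in the grid of cubes of the same depth. For a dyadic side $h$, a color $\chi$, and a direction $i$, let $\mathcal D(h,\chi,i)$ be the distribution of

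$$f(x)=c_0h^\alpha\sum_Q\xi_Q\,\phi_i\left(\frac{x-m_Q}{h}\right).$$

The sum is over the cubes of side $h$ and color $\chi$, the point $m_Q$ is the center of $Q$, and the $\xi_Q$ are independent uniform signs. The summands have disjoint supports, so $f\in\mathcal F_\alpha$ for a small constant $c_0$. On each of these cubes,

$$f(x)=c_0h^{\alpha-1}\xi_Q\,(x-m_Q)_i.\tag{3}$$

Once such a distribution is chosen, let $g_f$ be a best approximation to $f$ with encoder $\gamma$, and put

$$\psi(x)=\mathbf E|f(x)-g_f(x)|,\qquad\bar\psi=\int_X\psi(x)\,dx.$$

*Scales.* Let $\lambda=\rho^{-1/2}$ and $\theta=1/(8k)$, and take $K_0$ from Lemma 2. Put $\eta_j=2^{-j-k-2}/k$. Choose a constant $b\ge2$ so large that

$$10K_0\,2^{-kb\lambda^j}\le\eta_j/80\quad\text{for all }j\ge0.\tag{4}$$

Let $b_j=\lceil b\lambda^j\rceil$, and define integers

$$a_r=n,\qquad a_j=\lfloor\rho a_{j+1}\rfloor-2b_j\quad(0\le j<r).$$

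Since $\rho\lambda<1$,

$$a_0\ge\rho^rn-\sum_{j\ge0}\rho^j(2b_j+1)\ge\rho^rn-C.\tag{5}$$

Suppose first that $a_0<0$. Then $\rho^rn<C$, so it suffices to prove the classical bound $\bar\psi\ge c2^{-\alpha n}$. Use $\mathcal D(h,\chi,1)$ with $h=2^{-n-6}$ and any fixed $\chi$. There are $(2h)^{-k}\ge32s$ cubes of this color. In each of them choose a point $x$ with $(x-m_Q)_1\ge h/4$ and $\psi(x)\le4h^{-k}\int_Q\psi$. The vectors of outputs at these points form a space of dimension at most $s$. By (3) and Lemma 1,

$$4h^{-k}\bar\psi\ge(2h)^{-k}c_0h^\alpha/320,$$

as required.

From now on assume $a_0\ge0$, so that $0\le a_j\le\rho a_{j+1}$ for all $j<r$. Define

$$h_j=2^{a_j-n},\qquad w_0=h_0,\qquad w_{j+1}=2^{-a_j-b_j}w_j,\qquad\kappa_j=2^{-k(a_j+b\lambda^j)}.$$

Then $h_0\le\cdots\le h_r=1$. Passing from $j$ to $j+1$ multiplies $w_jh_j^{\alpha-1}$ by $2^{\alpha(\rho a_{j+1}-a_j)-b_j}\ge4$. Together with (5), this gives

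$$w_jh_j^{\alpha-1}\ge4^jh_0^\alpha\ge c\,4^j2^{-\alpha_rn}.\tag{6}$$

Also $a_{j+i}+b_{j+i}\ge\lambda^i(a_j+b\lambda^j)$, and hence

$$(w_{j+m}/w_j)^k\le\kappa_j^{\sigma_m}\quad\text{for }j+m\le r.\tag{7}$$

*Blocks.* We remove subsets from $X$ in stages $j=r,r-1,\ldots,0$. In stage $j$ we look for a cube $Q$ of side $h_j$ and a vector $S\in\mathbb Z^s_{\ge0}$ with coordinate sum $j$ such that the remaining points $x\in Q$ with $\gamma(x)\ge S$ have volume at least $w_j^k/2$. We remove a set of such points of volume exactly $w_j^k/2$, and call it a *block of level $j$ with kernel $S$*. The stage ends when no such pair $(Q,S)$ is left. In stage 0 the condition on $\gamma$ is vacuous and $w_0=h_0$, so the blocks cover at least half of $X$.

For $x$ in a block $B$ of level $j$ with kernel $S$, let $\pi(x)$ be the support of $\gamma(x)-S$. Suppose that $U\subseteq\pi(x)$ and $|U|=m\ge1$. Then $\gamma(x)\ge S+\mathbf 1_U$, so $j+m\le r$. All points of $B$ were still present at the end of stage $j+m$, and they lie in one cube of side $h_{j+m}$. Thus the points of $B$ with $U\subseteq\pi(x)$ have volume less than $w_{j+m}^k/2$. By (7) and (4), the uniform measure on $B$ satisfies the hypotheses of Lemma 2 with $\kappa=\kappa_j$.

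For each coordinate, consider the two tails of $B$ on which that coordinate is smallest and largest, each of relative volume $1/(4k)$. At least half of $B$ lies outside all $2k$ tails, so the box between the tails has volume at least $w_j^k/4$. Hence for some coordinate $i$, which we call the *direction* of $B$, the two tails $B^-$ and $B^+$ satisfy

$$x_i^+-x_i^-\ge w_j/4\quad\text{for all }x^+\in B^+,\ x^-\in B^-.\tag{8}$$

The *type* of a block is the triple $(j,\chi,i)$ consisting of its level, the color of its cube, and its direction. The sum of $\eta_j$ over all types is less than $1/2$. So the blocks of some type $(j,\chi,i)$ have total volume at least $\eta_j$. Fix this type, and define $\psi$ using $\mathcal D(h_j,\chi,i)$.

*Sampling.* The blocks on which the mean of $\psi$ exceeds $2\bar\psi/\eta_j$ have total volume at most $\eta_j/2$. We can therefore choose $N\ge\eta_jh_j^{-k}/2$ blocks of our type, lying in different cubes of side $h_j$, on each of which the mean is at most $2\bar\psi/\eta_j$. Delete from their tails $B^\pm$ the points where $\psi>16k\bar\psi/\eta_j$. By Markov's inequality, each tail keeps relative volume at least $\theta$ in its block.

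Draw a single random set $W$ with $p=K_0\kappa_j$. By (4),

$$10\,\mathbf E|W|=10K_0\,2^{-kb\lambda^j}h_j^{-k}\le N/40.$$

Call a chosen block *successful* if it has points $x^+\in B^+$ and $x^-\in B^-$ with $\pi(x^+)\cup\pi(x^-)\subseteq W$. By Lemma 2, each block fails with probability at most $1/5$. So more than half of the blocks fail with probability at most $2/5$, and $|W|>N/40$ with probability at most $1/10$. Fix a set $W$ for which neither happens, and fix $x^\pm$ in each of the $N'\ge N/2$ successful blocks. None of these choices depends on the signs $\xi_Q$.

In a successful block the kernel cancels, so $\gamma(x^+)-\gamma(x^-)$ is supported in $W$. As the memory contents vary, the vector of the $N'$ differences $g(x^+)-g(x^-)$ therefore ranges over a space of dimension at most $|W|\le N'/20$. On the other hand, (3) and (8) give

$$f(x^+)-f(x^-)=\xi_Q\Delta_Q,\qquad\Delta_Q\ge c_0w_jh_j^{\alpha-1}/4,$$

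with a different cube $Q$ for each block. Since $\psi(x^+)+\psi(x^-)\le32k\bar\psi/\eta_j$, Lemma 1 yields

$$32k\bar\psi/\eta_j\ge c_0w_jh_j^{\alpha-1}/320.$$

By (6) and the definition of $\eta_j$, we obtain $\eta_j\bar\psi\ge c2^{-\alpha_rn}$.

Finally, consider the mixture that uses each $\mathcal D(h_j,\chi,i)$ with probability $\eta_j$ and otherwise takes $f=0$. It does not depend on $\gamma$, and we have shown that every encoder has expected error at least $c2^{-\alpha_rn}$ under it. □

### 4.2 SYSTEMS OF ORDER TWO

We shall see that Theorem 1 is sharp for $\alpha\le2$. At order two, further smoothness does not improve the exponent, because the quadratic polynomials are already hard. The proof counts paths of two edges, as in the unit-distance bound of Erdős [7], at every dyadic scale. Shmerkin and Yu [18] studied a related problem about covering a circle by a difference set.

**Theorem 2** *For every $\alpha\ge2$ and all $s\ge2$, we have $\mathcal E_2(s)\ge c\,s^{-3/(2k)}/\log^2s$.*

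*Proof:* Suppose that $\mathcal E_2(s)<\epsilon$. We may assume that $\epsilon$ is small. Let $\Gamma(x)=(x,xx^{\mathsf T})$. Each coordinate of $\Gamma$ is a constant multiple of a member of $\mathcal F_\alpha$, so some fixed encoder approximates all of them with total error $O(\epsilon)$.

Add an address that holds zero and take two copies of the memory, so that each $x$ activates one address $a(x)$ in the first copy and one address $b(x)$ in the second. By Markov's inequality, there are vectors $z_a$ and a number $w=2^{-L}=\Theta(\epsilon)$ such that

$$\|\Gamma(x)-z_{a(x)}-z_{b(x)}\|_\infty\le w/4\tag{9}$$

on a set of volume at least $3/4$.

Let $\tau=1/(8kL)$. Discard the points that, for some $1\le u\le L$, lie within $\tau2^{-u}$ of the boundary of their cube of depth $u$. Volume at least $1/2$ remains, so some translate of $w\mathbb Z^k$ contains at least $w^{-k}/2$ remaining points. Regard each of these points $x$ as an edge joining $a(x)$ and $b(x)$. This gives a bipartite graph on $2s+2$ vertices, which by (9) has no multiple edges.

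We claim that for $t\le1$, two given vertices are joined by $O(t^{-k})$ two-edge paths $(x,y)$ with $|x-y|\ge t$. Let $(x,y)$ and $(x',y')$ be two such paths, and put $v=x-y$. By (9), the differences $\Gamma(x)-\Gamma(y)$ and $\Gamma(x')-\Gamma(y')$ agree to within $O(w)$. The linear coordinates give $x'-y'=v+O(w)$. The quadratic coordinates then give

$$(x-x')v^{\mathsf T}+v(x-x')^{\mathsf T}=O(w).$$

The Frobenius norm of the left side is at least $|x-x'|\,|v|$, so $|x-x'|=O(w/t)$. This leaves $O(t^{-k})$ choices for the edge $x'$, which determines the path. The claim follows.

We now delete edges in rounds $u=0,\ldots,L-1$. At the start of round $u$, the remaining edges at each vertex lie in a single cube of depth $u$. Each vertex selects a child of its cube containing the largest number of its edges. Every edge outside the child selected by either endpoint is deleted.

Consider a cube $Q$ of side $h=2^{-u}$. Suppose that $n_Q\ge1$ vertices have edges in $Q$ at the start of round $u$, and that $m_Q$ of these edges are deleted in that round. A vertex with $\mu$ edges outside its selected child has at least $2^{-k}\mu$ edges inside. By the Cauchy–Schwarz inequality, there are at least $2^{-k}m_Q^2/n_Q$ two-edge paths whose edges lie in different children of $Q$. These paths have $|x-y|\ge\tau h/2$, so the claim gives

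$$m_Q^2\le Cn_Q^3(\tau h)^{-k}.$$

Multiplying by $m_Q\le(h/w)^k$ and taking cube roots, we obtain $m_Q\le Cn_Q(\tau w)^{-k/3}$.

In each round $\sum_Qn_Q\le2s+2$, and after the last round every vertex has at most one edge. Thus $w^{-k}\le CsL(\tau w)^{-k/3}$, that is,

$$w^{-2k/3}\le CsL^{1+k/3}.$$

This implies first that $L=O(\log s)$, and then that $w\ge c\,s^{-3/(2k)}/\log^2s$. □

## 5 MEMORY-EFFICIENT SYSTEMS

In this section we convert a hierarchy into an additive system in two ways. In both cases the encoder is deterministic and does not depend on the polynomials, and the error bound holds pointwise.

### 5.1 MULTIPARTITE TABLES

Let $1<\alpha\le2$, so that each $T_Q$ is affine, and put $\beta=1/\rho\ge2$. Let $x^{[t]}$ denote $x$ with each coordinate truncated to $t$ binary digits.

The less significant a group of input digits is, the less accurately we need the slope that multiplies it. This is the multipartite method of de Dinechin and Tisserand [5]. We only write it in $k$ variables and choose its parameters to meet Theorem 1.

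**Algorithm MP** (multipartite tables), given a hierarchy of depth $\ell$ and an order $r$:

1. Let $a=\ell/(\beta^r-1)$. For $j\ge1$ put $\tau_j=\lceil a(1+\beta+\cdots+\beta^{j-1})\rceil+2j$ and $t_j=\ell+\tau_j$. Let $J$ be the least $j\ge1$ with $\tau_j\ge(\alpha-1)\ell$.
2. Table 0 is addressed by $x^{[t_1]}$ and holds $T(x^{[t_1]})$.
3. For $1\le j<J$, let $u_j=\ell-\lfloor(\tau_j-j)/(\alpha-1)\rfloor$. Table $j$ is addressed by the cube $Q=Q_{u_j}(x)$ and the offset $v=x^{[t_{j+1}]}-x^{[t_j]}$. It holds $\langle\nabla T_Q,v\rangle$.

**Theorem 3** *The system built by Algorithm MP has order at most $r$ and size $O(2^{k\alpha\ell/\alpha_r})$. Its output is within $O(2^{-\alpha\ell})$ of $T(x)$ for every $x$.*

*Proof:* Since $\beta-1=1/(\alpha-1)$, we have $a(1+\cdots+\beta^{r-1})=(\alpha-1)\ell$. Hence $J\le r$. Also $0\le u_j\le\ell$ for $j<J$.

Table 0 has at most $2^{k(\ell+a+3)}$ entries, and table $j$ has $2^{k(u_j+\tau_{j+1}-\tau_j)}$. Since $\tau_{j+1}-\beta\tau_j\le a+3-2(\beta-1)j$, we have

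$$u_j+\tau_{j+1}-\tau_j\le\ell+1+(\beta-1)j+\tau_{j+1}-\beta\tau_j\le\ell+a+4-j.$$

The total size is therefore $O(2^{k(\ell+a)})$, and $\ell+a=\alpha\ell/\alpha_r$.

All the points $x^{[t_j]}$ lie in $Q_\ell(x)$, on which $T$ is affine with bounded gradient $\nabla T$. Thus

$$T(x)=T(x^{[t_1]})+\sum_{j=1}^{J-1}\langle\nabla T,\,x^{[t_{j+1}]}-x^{[t_j]}\rangle+O(2^{-t_J}),$$

where $t_J\ge\alpha\ell$. By Definition 4, the gradient changes by $O(2^{-(\alpha-1)u})$ between a cube of depth $u$ and its parent. So table $j$ reproduces the $j$th term of the sum with error $O(2^{-(\alpha-1)u_j-t_j})$. Since $(\alpha-1)u_j+t_j\ge\alpha\ell+j$, these errors sum to $O(2^{-\alpha\ell})$. □

### 5.2 MULTI-RESOLUTION TABLES

The next construction works for every $\alpha>1$ and can exploit sparse inputs. We say that $X_0\subseteq X$ is *$(A,d)$-sparse*, where $d>0$, if it meets at most $A2^{du}$ cubes of each depth $u$. The whole space is $(1,k)$-sparse.

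As in Moody [13], each level corrects the next coarser one. Here the gaps between the depths of successive levels grow geometrically, so that few levels are needed. Fix a ratio $1<\omega\le2$ and let $G=\lceil4\alpha/d\rceil$. Constants in this subsection may also depend on $d$ and $\omega$.

**Algorithm MR** (multi-resolution tables), given a hierarchy of depth $\ell\ge1$, an $(A,d)$-sparse set $X_0$, and an integer $J\ge1$:

1. Let $a=\max\{1,\ell/(\omega^J-1)\}$ and $u_j=\max\{0,\ell-\lceil a(\omega^j-1)\rceil\}$. Let $J'\le J$ be the least $j$ with $u_j=0$.
2. For $0\le j<J'$ and each cube $Q$ of depth $u_j$ that meets $X_0$, let $P_{j,Q}=T_Q-T_{Q'}$, where $Q'\supseteq Q$ has depth $u_{j+1}$. For $j=J'-1$, use $P_{j,Q}=T_Q$ instead. Expand $P_{j,Q}$ in the $D$ monomials of $y=2^{u_j}(x-x_Q)$.
3. Let $n_j=\lceil(\alpha(\ell-u_{j+1})+j)/G\rceil$. For an input $x$ in such a cube $Q$, take the first $G$ fractional digits, in base $2^{n_j}$, of the value of each monomial. (The value 1 is written with all digits maximal.) Activate one address for each monomial and digit position, indexed also by $j$, $Q$, and the digit. This address holds the product of the coefficient, the digit, and its place value.

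**Theorem 4** *The system built by Algorithm MR has order at most $DGJ$ and size $O(A2^{d\ell/(1-\omega^{-J})})$. Its output at $x$ is within $O(2^{-\alpha\ell})$ of $T_Q(x)$, where $Q$ is the smallest of the cubes $Q_{u_j}(x)$, $j<J'$, that meets $X_0$. If there is no such cube, the output is zero.*

*Proof:* The order is clear. The polynomials $P_{j,\cdot}$ used at $x$ telescope to $T_Q$. By (2), the one at level $j$ has norm at most $2K2^{-\alpha u_{j+1}}$. Truncating its monomials changes its value by at most

$$2K2^{-\alpha u_{j+1}-Gn_j}\le2K2^{-\alpha\ell-j}.$$

Summing over $j$ proves the error bound.

Level $j$ has at most $DGA\,2^{du_j+n_j}$ addresses. For $j<J'$ we have $u_j\le\ell+a-a\omega^j$ and $\ell-u_{j+1}\le a\omega^{j+1}$. By the choice of $G$,

$$du_j+n_j\le d(\ell+a)-\tfrac12da\omega^j+j+1.$$

Since $a\ge1$, the total size is $O(A2^{d(\ell+a)})$. Finally, $\ell+a\le1+\ell/(1-\omega^{-J})$. □

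### 5.3 SUMMARY

We can now state our main result.

**Theorem 5** *For $1<\alpha\le2$ and all $r,s\ge1$,*

$$c\,s^{-\alpha_r/k}\le\mathcal E_r(s)\le C\,s^{-\alpha_r/k}.$$

*For every $\alpha>1$ there is an integer $r_0=r_0(k,\alpha)$ such that, for all $r,s\ge1$,*

$$c\,s^{-(\alpha/k)(1-\rho^r)}\le\mathcal E_r(s)\le C\,s^{-(\alpha/k)(1-2^{-\lfloor r/r_0\rfloor})}.$$

*Proof:* The lower bounds are Theorem 1. For the upper bounds, use (1) and apply Theorem 3 or Theorem 4 to the Taylor hierarchy, choosing the largest $\ell$ for which the size bound is at most $s$. In Theorem 4 take $X_0=X$, $\omega=2$, $r_0=DG$, and $J=\lfloor r/r_0\rfloor$. If $s$ is too small for any $\ell$, or if $J=0$, the zero function suffices. □

**Corollary 1** *Fix a sufficiently large constant $C^*$, and let $r^*(s)$ be the least order with $\mathcal E_r(s)\le C^*s^{-\alpha/k}$. As $s\to\infty$, we have $r^*(s)=\Theta(\log\log s)$ for every $\alpha>1$. For $1<\alpha\le2$,*

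$$r^*(s)=\frac{\log\log s}{\log(\alpha/(\alpha-1))}+O(1).$$

*Proof:* By Theorem 5, the condition $\rho^r\log s=O(1)$ is necessary. The condition $2^{-\lfloor r/r_0\rfloor}\log s\le1$ is sufficient, and so is $\rho^r\log s\le1$ when $\alpha\le2$. □

Table 1 restates these results in terms of memory. Its third row combines Theorem 2 with Theorem 5 for $\alpha=2$.

| Smoothness | Order | Memory required for error $\epsilon$ |
|---|---|---|
| $\alpha>1$ | $1$ | $\Theta(\epsilon^{-k})$ |
| $1<\alpha\le2$ | every $r$ | $\Theta(\epsilon^{-k/\alpha_r})$ |
| $\alpha>2$ | $2$ | $\epsilon^{-2k/3}$, up to logarithmic factors |
| $\alpha>2$ | $r\ge r_0$ | $\epsilon^{-(k/\alpha)(1+2^{-\Theta(r)})}$, up to constant factors |
| $\alpha>1$ | $r\ge C\log\log\frac1\epsilon$ | $\Theta(\epsilon^{-k/\alpha})$ |

Table 1: Memory requirement of additive systems for $\mathcal F_\alpha$. Each entry is both an upper and a lower bound.

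The lower bounds allow arbitrary real contents, while the contents in our constructions can be rounded to $O(\log\frac1\epsilon)$ bits.

Theorem 1 also applies to interpolation with short multipliers. Suppose that each retrieved value is multiplied by a weight that the encoder chooses from a fixed set of $2^t$ numbers. Storing all the products gives an additive system of size $2^ts$. Error $O(s^{-\alpha/k})$ therefore requires $t\ge\rho^r\log s-O(1)$.

## 6 LEARNING FROM EXAMPLES

We are given examples $(x_i,f(x_i))$, where $f\in\mathcal F_\alpha$ and the $x_i$ are drawn independently from an unknown distribution $P_X$. The error of a hypothesis is $\mathbf{er}(g)=\int|f-g|\,dP_X$.

We assume that $P_X$ is concentrated on an unknown $(A,d)$-sparse set, where $A$ and $d>\alpha$ are known. If $k>\alpha$, every distribution qualifies with $A=1$ and $d=k$. For comparison, the order-one methods of [12], which need only a Lipschitz condition, give memory about $A\epsilon^{-d}$ and sample size about $A\epsilon^{-d-1}$.

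Let $0<\epsilon,\delta\le1/4$, and fix $1<\omega\le2$ with $\alpha\omega<d$. Constants in this section may depend on $d$.

**Algorithm LM** (learning multi-resolution tables):

1. Let $\ell$ be the least integer with $2^{-\alpha\ell}\le c\epsilon$, for a small constant $c$. Draw $\lceil\log\frac1\delta\rceil$ batches of $m_0=\lceil A2^{d\ell}\rceil$ examples each.
2. By linear programming, find a hierarchy of depth $\ell$ with $|T(x_i)-f(x_i)|\le K2^{-\alpha\ell}$ for all examples. Use variables only for cubes containing a sample point. Every other cube inherits the polynomial of its parent.
3. Run Algorithm MR with $X_0$ equal to the set of sample points and $J=\lceil\log_\omega(\ell+1)\rceil$.

**Theorem 6** *Algorithm LM uses $O(A\epsilon^{-d/\alpha}\log\frac1\delta)$ examples and runs in time polynomial in the size of its input. It returns a system $g$ of size $O(A\epsilon^{-d/\alpha})$ and order $O(\log\log\frac1\epsilon)$. With probability at least $1-\delta$, we have $\mathbf{er}(g)\le\epsilon$.*

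*Proof:* The linear program has $O(\ell)$ variables and constraints per example, and it is feasible by (1). The size and order follow from Theorem 4. It remains to bound the error.

Let $\Phi(x)\in\mathbb R^D$ be the vector of monomials of $x$. Say that $x$ is *spanned at depth* $u$ if $\Phi(x)$ is a linear combination, with coefficients in $[-1,1]$, of at most $D$ vectors $\Phi(x_i)$ with $x_i\in Q_u(x)$.

Suppose that $x$ is spanned at depth $u_j$, where $j<J'$, and let $Q=Q_{u_j}(x)$. By (1), (2), and Step 2, the polynomial $T_Q-T_Q^f$ is $O(2^{-\alpha u_j})$ at the sample points in $Q$, and hence also at $x$. The cube $Q$ meets the sample, so Theorem 4, (1), and (2) give $|g(x)-f(x)|=O(2^{-\alpha u_j})$. At every point the error is $O(1)$. Since $u_0=\ell$ and $u_{J'}=0$, we obtain

$$\mathbf{er}(g)\le C2^{-\alpha\ell}+C\sum_{j<J'}2^{-\alpha u_{j+1}}\,P_X\{x\text{ is not spanned at depth }u_j\}.\tag{10}$$

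We first evaluate the right side for a single batch. Among $m_0+1$ independent points, choose in each cube of depth $u$ points whose vectors $\Phi$ form a basis of maximum volume for the span of all the vectors from that cube. By Cramer's rule, every other point is spanned by the chosen ones. At most $DA2^{du}$ points are chosen. By symmetry, the last point fails to be spanned by the first $m_0$ with probability at most $DA2^{du}/(m_0+1)\le D2^{-d(\ell-u)}$.

In Step 3 we have $a=1$, so $\ell-u_{j+1}\le\omega^{j+1}$ and $\ell-u_j\ge\omega^j-1$. The expectation of the right side of (10) for one batch is therefore at most

$$C2^{-\alpha\ell}\left(1+\sum_{j\ge0}2^{-(d-\alpha\omega)\omega^j}\right)\le\epsilon/2,$$

provided the constant in Step 1 is small enough. Each batch thus makes the right side at most $\epsilon$ with probability at least $1/2$. With probability at least $1-\delta$ some batch does so, and adding the other examples can only decrease the right side. □

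For the uniform distribution with $k>\alpha$, the memory size is optimal up to a constant factor by Theorem 1, and so is the order for that size by Corollary 1. For fixed $\delta$ the sample size is optimal as well, since $o(\epsilon^{-k/\alpha})$ examples miss most bumps of a test function with $h^\alpha=\Theta(\epsilon)$.

When $\alpha\le2$ we may instead use Algorithm MP in Step 3. Its output is within $O(2^{-\alpha\ell})$ of $T$ everywhere, so (10) still holds. The same sample then yields a system of any prescribed order $r$ and size $O(\epsilon^{-k/\alpha_r})$.

## 7 CONCLUSIONS

We have determined the trade-off between memory size and order for additive systems and smoothness $1<\alpha\le2$. Each further look-up recovers a fraction $1/\alpha$ of the smoothness that the earlier ones left unused, and no choice of regions or hash function does better. For every $\alpha>1$, order $\Theta(\log\log\frac1\epsilon)$ is necessary and sufficient for sums of stored constants to be as economical as piecewise polynomials.

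We have not determined the exact exponent when $\alpha>2$ and $r\ge3$. Theorem 2 shows that the formula for $\alpha\le2$ does not simply continue, because polynomials then impose constraints that our test functions do not detect.

Our lower bounds also require that the encoder be independent of the target values and that the decoder add. Systems that merge and split regions according to the observed smoothness, as Lin and Vitter suggest, fall outside this model, as do systems with nonlinear decoders.
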